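\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}

\newcommand{\mG}{\mathbb{G}}
\newcommand{\Gs}{\mathbb{G}^{\star}}
\newcommand{\R}{\mathbb{R}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title[]{A Short Proof of Strong Consistency and Asymptotic Normality for the Conditional Empirical Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Chaudhuri and Handcock that the conditional empirical likelihood equations have a strongly consistent and asymptotically normal solution. The equations are rewritten, with no remainder, as a linear system in the parameter and the Lagrange multiplier, whose coefficient matrix is nearly constant on a small ball. Existence, consistency and the joint normal limit all follow from this one system. The likelihood is neither profiled nor expanded, and the assumption on second derivatives is dropped. A separate elementary argument shows that the conclusions also hold for the maximisers of the likelihood over a fixed neighbourhood of the true parameter.
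\end{abstract}

\maketitle

\section{Introduction}
When a survey selects its units with unequal probabilities, the distribution of the sample differs from that of the population. \citet{CH} account for this difference through an empirical likelihood conditional on selection. Their main result (Theorem 5.1 of arXiv:1905.00803) states that the resulting equations have a strongly consistent solution, and that the parameter estimate and the Lagrange multiplier have independent normal limits. They obtain it by adapting Lemma 1 and Theorem 1 of \citet{QL}, where most of the work lies.

The argument of \citet{QL} has two stages. First, the multiplier is constructed as a differentiable function of the parameter and expanded uniformly. The profile likelihood is then expanded, and its values on a small sphere are compared with its value at the centre by the law of the iterated logarithm. This produces a consistent solution. The second stage is a further expansion, of the equations themselves, for which second derivatives are assumed. The same expansion is used for survey data by \citet{ZRW}.

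Several authors have treated the problem under other conditions. \citet{NS} need no second derivatives. Assuming global identification, they prove consistency in probability through a chain of lemmas on a saddle point problem, and then expand the first order conditions. \citet{PS} allow discontinuous constraints, by way of a uniform expansion of the local likelihood ratio. \citet{LC} prove strong consistency of the global maximiser. All of these arguments rest on an analysis of the likelihood itself.

In this article we show that the theorem needs no such analysis. We write the equations exactly as $M_N(z)z=b_N$, where $z$ consists of the multiplier and the estimation error, and $b_N$ is a centred sample mean. One lemma shows that $M_N$ is uniformly close to a fixed invertible matrix on a small ball. The map $z\mapsto M_N(z)^{-1}b_N$ therefore sends the ball into itself. Its fixed point is the required solution, and the fixed point equation is also its asymptotic representation. Thus the first stage disappears, and the second becomes an identity.

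The ingredients are classical. The identity $1/(1+t)=1-t/(1+t)$ and the bound on the largest observation were used by \citet{Owen90} to study the multiplier at a fixed parameter. \citet[Theorem 2.3]{NS} express the first order conditions exactly through the weighted Jacobian and second moment matrices which appear below. Brouwer's theorem was applied to constrained likelihood equations by \citet{AS}, and fixed point arguments are familiar for general estimating equations \citep[see][]{JS,Han}. Results which require convergence of the Jacobian on a fixed neighbourhood do not apply directly here, since for unbounded estimating functions the equations have poles which approach $z=0$. Our contribution is to apply the fixed point argument to the exact linear form, in the parameter and the multiplier together.

We begin with the assumptions and the equations, then give the linear system and the asymptotic results. The proofs are in the Appendix.

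\section{Model and Likelihood Specification}
\subsection{Notation and assumptions}
Unit $i$ has a response $y_i$, explanatory variables $a_i$ and a \emph{conditional visibility} $\nu_i>0$, which is its expected inclusion probability given its observed variables. The model is described by an $\R^r$-valued function $\psi_\theta(y,a)$ of a parameter $\theta\in\R^p$, $p\le r$, whose true value is $\theta_0$. Put
\[
f_i(\theta)=\psi_\theta(y_i,a_i)/\nu_i,\qquad \bar f_N=\frac1N\sum_{i=1}^N f_i(\theta_0),
\]
and let $f_i'$ be the $r\times p$ Jacobian of $f_i$. Vectors carry the Euclidean norm and matrices the operator norm. In this notation, the first five conditions of \citet{CH} are as follows.
\begin{itemize}
\item[A.1.] The random functions $f_1,f_2,\ldots$ are independent and identically distributed.
\item[A.2.] $E[f_1(\theta_0)]=0$.
\item[A.3.] $\Gs=E[f_1(\theta_0)f_1(\theta_0)^T]$ is positive definite.
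\item[A.4.] On a closed ball $K$ centred at $\theta_0$, the function $f_1$ is continuously differentiable, and $E[g_1]<\infty$, where $g_i=\sup_{\theta\in K}\max\{1,\|f_i(\theta)\|^3,\|f_i'(\theta)\|\}$.
\item[A.5.] $\mG=E[f_1'(\theta_0)]$ has rank $p$.
\end{itemize}
Their condition A.6, which asks for a continuous and dominated Hessian, will not be used. They take expectations under the population law. Nothing below depends on that choice, so the results apply equally to independent draws from the sample law whenever it satisfies A.1--A.5.

\subsection{The conditional empirical likelihood}
Let $\mathcal W_\theta$ be the set of probability vectors $w$ with $\sum_{i=1}^N w_i\psi_\theta(y_i,a_i)=0$. The conditional empirical log-likelihood is
\[
L_{CE}(w)=\sum_{i=1}^N\log\frac{N\nu_iw_i}{\sum_{j=1}^N\nu_jw_j},\qquad w\in\mathcal W_\theta .
\]
The theorem concerns the associated equations for $\theta$ and a multiplier $\kappa\in\R^r$. After the $i$th numerator and denominator are divided by $\nu_i$, they read
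\begin{equation}\label{eq:ee}
\sum_{i=1}^N\frac{f_i(\theta)}{1+\kappa^Tf_i(\theta)}=0,\qquad
\sum_{i=1}^N\frac{f_i'(\theta)^T\kappa}{1+\kappa^Tf_i(\theta)}=0 .
\end{equation}
By a solution we always mean one at which all the denominators are positive.

\section{A linear characterisation of the estimating equations}
Write $\theta=\theta_0+h$ and let $z=(\kappa,h)$, regarded as a column vector. Define
\[
u_i=\frac{1}{1+\kappa^Tf_i(\theta)},\qquad
D_i=\int_0^1f_i'(\theta_0+th)\,dt,\qquad
m_i(z)=\begin{pmatrix}u_if_i(\theta)f_i(\theta)^T&-D_i\\ u_if_i'(\theta)^T&0\end{pmatrix},
\]
and put $M_N(z)=N^{-1}\sum_{i=1}^Nm_i(z)$ and $b_N=(\bar f_N,0)$.

\begin{lemma}\label{lem:linear}
If $\theta\in K$ and the denominators are positive, then \eqref{eq:ee} is equivalent to
\begin{equation}\label{eq:linear}
M_N(z)z=b_N .
\end{equation}
\end{lemma}

At the origin the coefficient matrix has expectation
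\[
M=E[m_1(0,0)]=\begin{pmatrix}\Gs&-\mG\\ \mG^T&0\end{pmatrix}.
\]
This matrix is invertible. Indeed, $Mz=0$ gives $0=z^TMz=\kappa^T\Gs\kappa$, so $\kappa=0$ by A.3. Then $\mG h=0$, so $h=0$ by A.5.

\section{Asymptotic properties}
\subsection{Solutions of the estimating equations}
Let $B_N=\{z:\|z\|\le N^{-1/3}\}$. The next lemma is the only uniform estimate we need.

\begin{lemma}\label{lem:unif}
Assume A.1--A.5. Almost surely, for all large $N$, the denominators in \eqref{eq:ee} are positive and $M_N$ is continuous on $B_N$. Moreover, $\sup_{z\in B_N}\|M_N(z)-M\|\to0$ almost surely.
\end{lemma}

Together the two lemmas give Theorem 5.1 of \citet{CH}, without A.6.

\begin{theorem}\label{thm:main}
Assume A.1--A.5. There are random vectors $(\hat\theta_N,\hat\kappa_N)$ which, almost surely for all large $N$, solve \eqref{eq:ee} and satisfy $(\hat\kappa_N,\hat\theta_N-\theta_0)\in B_N$. For every such sequence:
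\begin{enumerate}
\item $(\hat\theta_N,\hat\kappa_N)\to(\theta_0,0)$ almost surely;
\item $\sqrt N(\hat\theta_N-\theta_0)\Rightarrow\mathcal N(0,V_{CE})$, with $V_{CE}=\{\mG^T(\Gs)^{-1}\mG\}^{-1}$;
\item $\sqrt N\hat\kappa_N\Rightarrow\mathcal N(0,V_\kappa)$, with $V_\kappa=(\Gs)^{-1}\{I-\mG V_{CE}\mG^T(\Gs)^{-1}\}$;
\item the convergence in (2) and (3) is joint, and the two limits are independent.
\end{enumerate}
\end{theorem}

The vector $\hat\kappa_N$ is the usual multiplier $\kappa(\hat\theta_N)$. By Lemma \ref{lem:unif} the $f_i(\hat\theta_N)$ eventually span $\R^r$. Hence $\sum_i\log\{1+\kappa^Tf_i(\hat\theta_N)\}$ is strictly concave in $\kappa$, and the first equation of \eqref{eq:ee} has no other solution at $\hat\theta_N$.

\subsection{Connection to the maximiser of the likelihood}
Theorem \ref{thm:main}, like the original, is a statement about solutions of \eqref{eq:ee}. The following complement, which is not used in its proof, shows that it covers any measurable choice of maximiser near $\theta_0$.

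\begin{theorem}\label{thm:max}
Assume A.1--A.5. There is a constant $\delta>0$ such that, almost surely for all large $N$, $L_{CE}$ attains its maximum over $\{(w,\theta):w\in\mathcal W_\theta,\ \|\theta-\theta_0\|\le\delta\}$. For every maximiser $(w,\theta)$ there is a $\kappa$ such that \eqref{eq:ee} holds and $(\kappa,\theta-\theta_0)$ lies in the interior of $B_N$.
\end{theorem}

This contains Lemma 5.1 of \citet{CH}, where the maximum is taken over a shrinking ball. Its proof compares the optimal weights with the explicit regression weights of \citet{Owen91} and \citet{DS}. It uses no fixed point theorem, so it also offers an elementary, though longer, substitute for the single appeal to Brouwer's theorem.

\appendix
\section{Proofs}
Besides the strong law, the central limit theorem and Slutsky's lemma, the proof of Theorem \ref{thm:main} uses three textbook facts.
\begin{itemize}
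\item \emph{Brouwer.} A continuous map of a closed Euclidean ball into itself has a fixed point.
\item \emph{Marcinkiewicz--Zygmund.} The mean of $N$ i.i.d.\ centred vectors with a finite moment of order $3/2$ is $o(N^{-1/3})$ almost surely. In particular, $\bar f_N=o(N^{-1/3})$ almost surely.
\item \emph{Kuratowski--Ryll-Nardzewski}, for measurability only. A non-empty closed set $Z(\omega)\subseteq\R^d$ has a measurable selection if $\{\omega:Z(\omega)\cap C\neq\emptyset\}$ is measurable for every closed $C$.
\end{itemize}

\medskip
\noindent{\bf Proof of Lemma \ref{lem:linear}}
\begin{proof}
Since $u_i=1-u_if_i(\theta)^T\kappa$ and $f_i(\theta)=f_i(\theta_0)+D_ih$,
\[
u_if_i(\theta)=f_i(\theta_0)+D_ih-u_if_i(\theta)f_i(\theta)^T\kappa .
\]
Averaging over $i$ turns the first equation of \eqref{eq:ee} into the first block row of \eqref{eq:linear}. The second equation, divided by $N$, is the second block row.
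\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:unif}}
\begin{proof}
All limits in $N$ are almost sure. The strong law implies $g_N/N\to0$, and hence $\epsilon_N=(\max_{i\le N}g_i/N)^{1/3}\to0$. Once $N^{-1/3}$ is less than the radius of $K$, we have $|\kappa^Tf_i(\theta)|\le\epsilon_N$ for all $z\in B_N$ and $i\le N$. So when $\epsilon_N\le1/2$, the denominators are positive, $M_N$ is continuous, and $|u_i-1|\le2\epsilon_N$ on $B_N$. Consequently
\[
\sup_{(\kappa,h)\in B_N}\|M_N(\kappa,h)-M_N(0,h)\|\le\frac{4\epsilon_N}{N}\sum_{i=1}^Ng_i\longrightarrow0 .
\]
The functions $m_i(0,h)$ are i.i.d., continuous in $h$, and bounded in norm by $3g_i$. For each small $\delta>0$, the triangle inequality and the strong law give
\begin{equation}\label{eq:ulln}
\limsup_{N\to\infty}\sup_{\|h\|\le\delta}\|M_N(0,h)-M\|\le E\Big[\sup_{\|h\|\le\delta}\|m_1(0,h)-m_1(0,0)\|\Big].
\end{equation}
Let $\delta\to0$ along a sequence. The right side tends to zero by dominated convergence, and the lemma follows.
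\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}}
\begin{proof}
By Lemma \ref{lem:unif}, almost surely, $M_N(z)^{-1}$ exists and is continuous on $B_N$ for large $N$, and it tends to $M^{-1}$ uniformly. Since $b_N=o(N^{-1/3})$, the map $z\mapsto M_N(z)^{-1}b_N$ eventually sends $B_N$ into itself. It has a fixed point, which solves \eqref{eq:ee} by Lemma \ref{lem:linear}.\footnote{The solution can be chosen measurably. On the event $\epsilon_N\le1/2$ the solutions in $B_N$ form a closed set. This set meets a closed set $C$ exactly when $\|M_N(z)z-b_N\|$ has infimum zero on a fixed countable dense subset of $C\cap B_N$, which is a measurable event. Take a measurable selection where $\epsilon_N\le1/2$ and a solution exists, and $z=0$ elsewhere.}

Now let $\hat z_N=(\hat\kappa_N,\hat\theta_N-\theta_0)$ be any sequence as in the statement. Part (1) holds because $B_N$ shrinks to the origin. By \eqref{eq:linear}, the central limit theorem and Slutsky's lemma,
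\[
\sqrt N\hat z_N=M_N(\hat z_N)^{-1}\sqrt Nb_N\ \Longrightarrow\ M^{-1}\begin{pmatrix}\xi\\0\end{pmatrix}
=\begin{pmatrix}V_\kappa\xi\\-V_{CE}\mG^T(\Gs)^{-1}\xi\end{pmatrix},\qquad\xi\sim\mathcal N(0,\Gs).
\]
The first equality holds almost surely for large $N$. The last is checked by multiplying by $M$, using $V_\kappa^T=V_\kappa$ and $V_\kappa\mG=0$. The limit is centred and jointly normal. Its two blocks have variances $V_\kappa\Gs V_\kappa=V_\kappa$ and $V_{CE}\mG^T(\Gs)^{-1}\mG V_{CE}=V_{CE}$, and their covariance is $-V_\kappa\mG V_{CE}=0$. This proves (2)--(4).
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:max}}
\begin{proof}
Put $S_N(\theta)=N^{-1}\sum_if_i(\theta)f_i(\theta)^T$. By \eqref{eq:ulln}, A.3 and A.5, there are constants $c,\delta>0$ such that, almost surely for large $N$ and for all $\theta=\theta_0+h$ with $\|h\|\le\delta$,
\begin{equation}\label{eq:lower}
\lambda_{\min}\{S_N(\theta)\}\ge c,\qquad
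\Big\|\frac1N\sum_if_i(\theta)-\bar f_N\Big\|=\Big\|\frac1N\sum_iD_ih\Big\|\ge c\|h\| .
\end{equation}
All the estimates below hold almost surely, and uniformly over the maximisers.

In this proof $u$ denotes a free vector of positive weights. As in \citet[Lemma 4.1]{CHR}, substitute $u_i=N\nu_iw_i/\sum_j\nu_jw_j$. This maps the positive $w\in\mathcal W_\theta$ bijectively onto the positive $u$ with $\sum_iu_i=N$ and $\sum_iu_if_i(\theta)=0$. It gives $L_{CE}(w)=-\Phi(u)$, where
\[
\Phi(u)=\sum_i\phi(u_i),\qquad\phi(t)=t-1-\log t\ge0 .
\]
For any positive $u$, the function $s\mapsto\Phi(su)$ has its unique minimum at $s=N/\sum_iu_i$, so the constraint $\sum_iu_i=N$ can be dropped. We must therefore minimise $\Phi(u)$ subject to $\sum_iu_if_i(\theta)=0$ and $\|\theta-\theta_0\|\le\delta$.

The regression weights $v_i=1-\bar f_N^TS_N(\theta_0)^{-1}f_i(\theta_0)$ satisfy $\sum_iv_if_i(\theta_0)=0$, and
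\[
\max_i|v_i-1|\le c^{-1}\|\bar f_N\|N^{1/3}\epsilon_N\to0 .
\]
Since $\phi(t)\le(t-1)^2$ for $t\ge1/2$,
\[
\Phi(v)\le\sum_i(v_i-1)^2=N\bar f_N^TS_N(\theta_0)^{-1}\bar f_N=O(\log\log N),
\]
where the last step is the law of the iterated logarithm, $N\|\bar f_N\|^2=O(\log\log N)$. The sublevel sets of $\Phi$ are compact subsets of $(0,\infty)^N$, so a minimiser exists.

Let $(u,\theta)$ be any minimiser. There is a constant $A$ with $(t-1)^2+(t^{-1}-1)^2\le A\phi(t)e^{2\phi(t)}$ for all $t>0$, because the left side divided by $\phi e^{2\phi}$ tends to $4$ at $t=1$, and to zero at $0$ and $\infty$. As $\phi(u_i)\le\Phi(u)\le\Phi(v)$, we obtain
\begin{equation}\label{eq:weights}
\frac1N\sum_i\big\{(u_i-1)^2+(u_i^{-1}-1)^2\big\}\le\frac{A\Phi(v)e^{2\Phi(v)}}{N}\le\frac{(\log N)^{O(1)}}{N}=o(N^{-2/3}).
\end{equation}
By \eqref{eq:lower}, the constraint, the Cauchy--Schwarz inequality and \eqref{eq:weights},
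\[
c\|h\|\le\|\bar f_N\|+\Big\|\frac1N\sum_i(1-u_i)f_i(\theta)\Big\|
\le\|\bar f_N\|+o(N^{-1/3})\Big(\frac1N\sum_ig_i\Big)^{1/2}=o(N^{-1/3}).
\]
In particular, $\|h\|<\delta$ eventually. The derivative of the constraint with respect to $u$ has rank $r$ by \eqref{eq:lower}. Lagrange's rule therefore supplies a $\kappa$ for which $\Phi(u)+\kappa^T\sum_iu_if_i(\theta)$ is stationary in $(u,\theta)$, that is,
\[
u_i^{-1}=1+\kappa^Tf_i(\theta),\qquad\sum_iu_if_i'(\theta)^T\kappa=0 .
\]
Together with the constraint, these give \eqref{eq:ee} with positive denominators. Finally, by \eqref{eq:lower} and \eqref{eq:weights},
\[
c\|\kappa\|^2\le\kappa^TS_N(\theta)\kappa=\frac1N\sum_i(u_i^{-1}-1)^2=o(N^{-2/3}).
\]
Hence $(\kappa,h)$ lies in the interior of $B_N$ for all large $N$.
\end{proof}

\end{document}
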